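# AN ELEMENTARY CONVERGENCE PROOF FOR A SMOOTHING SCHEME IN DISTRIBUTIONALLY ROBUST PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Milz and Ulbrich for their smoothing scheme in distributionally robust PDE-constrained optimization. Let the admissible set be a nonempty, closed, convex subset of a Hilbert space, and let this set be bounded or the approximated objective be coercive. Suppose that the nominal cost is weakly lower semicontinuous in the control, and that its gradient and Hessian w.r.t. the parameters are weakly continuous. Then the smoothed problems have global minimizers. As the smoothing parameters vanish, these minimizers stay bounded, and their weak limit points solve the approximated problem. The underlying smoothing estimate was previously obtained using trust-region duality. We derive it, with sharp coefficients, by changing one coordinate of a feasible point. We also reprove the existence theorems for the original min-max problem under their original hypotheses.

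**Key words.** distributionally robust optimization, PDE-constrained optimization, trust-region problem, smoothing functions, worst-case distributions

**AMS subject classifications.** 49J35, 49J45, 90C15, 90C26

## 1. Introduction

Distributionally robust optimization seeks a decision whose expected cost is small for every distribution in a given ambiguity set. Milz and Ulbrich [9] study the distributionally robust optimization problem (DROP)

$$\min_{u\in U_{\rm ad}}\Big\{f(u)=\sup_{P\in\mathcal P}\mathbb E_P[\widehat J(u,\xi)]\Big\}. \tag{1.1}$$

Throughout, $U_{\rm ad}$ is a nonempty, closed, convex subset of a Hilbert space $U$. The reduced cost is $\widehat J(u,\xi)=J(S(u,\xi),u,\xi)$, where $S$ solves a PDE with parameter $\xi\in\mathbb R^p$. The set $\mathcal P$ consists of the Borel probability measures $P$ on $\mathbb R^p$ whose mean $m$ and covariance $C$ exist and satisfy

$$\begin{gathered}\|\bar\Sigma^{-1/2}(m-\bar\mu)\|_2\le\Delta,\qquad \sigma_0\bar\Sigma\preccurlyeq C\preccurlyeq\sigma_1\bar\Sigma,\\ \ln\mathbb E_P[\exp(d^T(\xi-m))]\le(\sigma_1/2)\,d^T\bar\Sigma d\quad\text{for all } d\in\mathbb R^p.\end{gathered} \tag{1.2}$$

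Here $\Delta>0$, $0\le\sigma_0<\sigma_1$, $\bar\mu\in\mathbb R^p$, and $\bar\Sigma$ is symmetric and positive definite.

Let $Q(u,\cdot)$ be the second-order Taylor polynomial of $\widehat J(u,\cdot)$ at $\bar\mu$. The approximated DROP is

$$\min_{u\in U_{\rm ad}}\Big\{\Psi(u)=\sup_{P\in\mathcal P}\mathbb E_P[Q(u,\xi)]\Big\}. \tag{1.3}$$

The homotopy method of [9] replaces $\Psi$ by functions $\widetilde\Psi(\cdot\,;t)$, recalled in section 2, and lets $t\to0$. We take the final theorem of that paper, [9, Thm. 4.1], as its main result.[^1] Under Assumption 3.7 below, and if $U_{\rm ad}$ is bounded or $\Psi$ is coercive, global minimizers of $\widetilde\Psi(\cdot\,;t)$ stay bounded as $t\to0$, and their weak limit points solve (1.3). We prove this as Theorem 4.1, allowing inexact minimizers as well. We also prove the other three theorems of [9], which concern existence.

The proof in [9] relies on several imported results. The most substantial is an error bound for a lifted trust-region problem (TRP) [8, eq. (5.31)]. The lifted TRP is obtained in [8] by dualizing the original one, smoothing the dual, adding a reciprocal barrier, and dualizing again. The proof in [9] further uses the solution of a semidefinite program (SDP) [13], the continuity of eigenvalues, and a semicontinuity theorem for optimal value functions [4]. The scheme is also treated in the dissertation [7].

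Our proof uses none of these results. We merge one extra coordinate of the lifted TRP into the coordinate of a leading eigenvector, which gives the error bound directly. Semicontinuity is read off from the definitions. For worst-case distributions, a single Gaussian integral replaces the moment estimates and the tightness argument of [9].

The smoothing functions, the decomposition in Lemma 2.2, the Fatou argument in section 3.1, and the comparison of optimal values in section 4 are due to [8, 9]. The log-sum-exp estimate is standard [11]. Moving along an extreme eigenvector is a classical device for TRPs [10], and it underlies their exact convex reformulations [1, 3, 5]. Our inequality (2.5) is a version of this device, closest to [5, Thms. 4 and 5]. What we add is that it yields the whole estimate for the lifted TRP without duality. Averaging a moment generating function against a Gaussian is also standard [12, Thm. 2.6]. For compactness of ambiguity sets in general, see [6, sect. 3].

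**Outline.** Section 2 bounds the smoothing error, section 3 contains the existence results, and section 4 proves convergence. The main theorem is independent of sections 3.1 and 3.2.

**Notation.** We write $x_+=\max\{x,0\}$ and $A\bullet B=\operatorname{tr}(AB)$ for symmetric matrices, and $\preccurlyeq$ is the semidefinite order. Weak continuity, weak lower semicontinuity, and weak limit points are understood sequentially. The substitution $\xi=\bar\mu+\bar\Sigma^{1/2}\zeta$ turns (1.2) into the same conditions with data $0$ and $I$. It changes neither our hypotheses nor the functions $f$, $\Psi$, and $\widetilde\Psi$. Hence, *all proofs assume $\bar\mu=0$ and $\bar\Sigma=I$.*

[^1]: Statement and equation numbers of [9] refer to the preprint, which is the version we compare with. Those of [8] are quoted from it.

## 2. Error of the Smoothing Functions

In this section, $u\in U_{\rm ad}$ is fixed and $\widehat J(u,\cdot)$ is twice continuously differentiable near $\bar\mu$. We set

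$$g(u)=\bar\Sigma^{1/2}\nabla_\xi\widehat J(u,\bar\mu),\qquad G(u)=\bar\Sigma^{1/2}\nabla_{\xi\xi}\widehat J(u,\bar\mu)\bar\Sigma^{1/2},$$

and $q_u(s)=g(u)^Ts+\frac12s^TG(u)s$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $G(u)$. For $t=(\tau,\nu,\eta)\in(0,\infty)^3$, the functions of [9, sect. 2] are

$$\begin{aligned}
\tilde\varphi(u;\tau)&=\frac{\sigma_0}{2}\operatorname{tr}G(u)+\frac{\sigma_1-\sigma_0}{2}\sum_{i=1}^p\tau\ln(1+e^{\lambda_i/\tau}),\\
E(u;\eta)&=\eta\ln\sum_{i=1}^pe^{\lambda_i/\eta},\\
\tilde\psi(u;\nu,\eta)&=\max_{\|s\|_2^2+a^2+b^2\le\Delta^2}\Big\{q_u(s)+\sqrt{2\nu}\,(a+b)+\tfrac12E(u;\eta)\,b^2\Big\},
\end{aligned} \tag{2.1}$$

where $s\in\mathbb R^p$ and $a,b\in\mathbb R$. The smoothed DROP is

$$\min_{u\in U_{\rm ad}}\Big\{\widetilde\Psi(u;t)=\widehat J(u,\bar\mu)+\tilde\varphi(u;\tau)+\tilde\psi(u;\nu,\eta)\Big\}. \tag{2.2}$$

**Proposition 2.1.** *For all $t\in(0,\infty)^3$, we have $\Psi(u)\le\widetilde\Psi(u;t)\le\Psi(u)+\gamma(t)$, where*

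$$\gamma(t)=\tfrac12(\sigma_1-\sigma_0)\,p\,\tau\ln2+2\Delta\sqrt\nu+\tfrac12\Delta^2\eta\ln p. \tag{2.3}$$

The proposition follows from Lemmas 2.2 and 2.3. In both proofs, coordinates refer to an orthonormal eigenbasis of $G(u)$, ordered as the eigenvalues.

### 2.1. Separation into an SDP and a TRP

**Lemma 2.2.** *The set $\mathcal P$ is nonempty, and $\Psi(u)=\widehat J(u,\bar\mu)+\varphi(u)+\psi(u)$, where*

$$\varphi(u)=\frac{\sigma_0}{2}\operatorname{tr}G(u)+\frac{\sigma_1-\sigma_0}{2}\sum_{i=1}^p(\lambda_i)_+,\qquad\psi(u)=\max_{\|s\|_2\le\Delta}q_u(s).$$

*Proof.* If $P\in\mathcal P$ has mean $m$ and covariance $C$, then

$$\mathbb E_P[Q(u,\xi)]=\widehat J(u,\bar\mu)+q_u(m)+\tfrac12G(u)\bullet C. \tag{2.4}$$

Every pair with $\|m\|_2\le\Delta$ and $\sigma_0I\preccurlyeq C\preccurlyeq\sigma_1I$ occurs. Indeed, for the possibly degenerate normal distribution $\mathcal N(m,C)$, the logarithm in (1.2) equals $d^TCd/2\le\sigma_1\|d\|_2^2/2$.

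We may therefore maximize over $m$ and $C$ separately. The maximum over $m$ gives $\psi(u)$. Moreover, $G(u)\bullet C=\sum_i\lambda_iC_{ii}$ with $C_{ii}\in[\sigma_0,\sigma_1]$, and diagonal matrices realize every such choice. The largest value of $\lambda_iC_{ii}$ is $\sigma_0\lambda_i+(\sigma_1-\sigma_0)(\lambda_i)_+$, which gives $\varphi(u)$. ∎

### 2.2. A Direct Estimate for the Lifted TRP

**Lemma 2.3.** *For all $\nu,\eta>0$,*

$$\psi(u)\le\tilde\psi(u;\nu,\eta)\le\psi(u)+2\Delta\sqrt\nu+\tfrac12\Delta^2\eta\ln p.$$

*Proof.* Taking $a=b=0$ in (2.1) gives the first inequality.

Let $(s,a,b)$ be feasible in (2.1), and recall that $q_u(s)=\sum_i(g_is_i+\frac12\lambda_is_i^2)$. Obtain $s'$ from $s$ by replacing its first coordinate with

$$s_1'=\pm\sqrt{s_1^2+b^2},\qquad\text{the sign chosen so that } g_1s_1'\ge0.$$

Then $\|s'\|_2^2=\|s\|_2^2+b^2\le\Delta^2$ and $g_1s_1'=|g_1||s_1'|\ge g_1s_1$. Hence,

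$$q_u(s)+\tfrac12\lambda_1b^2\le q_u(s')\le\psi(u). \tag{2.5}$$

The remaining part of the objective in (2.1) is $\sqrt{2\nu}(a+b)+\frac12(E(u;\eta)-\lambda_1)b^2$. It is at most $2\Delta\sqrt\nu+\frac12\Delta^2\eta\ln p$, because $a+b\le\sqrt2\Delta$, $b^2\le\Delta^2$, and $\sum_ie^{\lambda_i/\eta}\le p\,e^{\lambda_1/\eta}$. ∎

*Proof of Proposition 2.1.* For every $x\in\mathbb R$,

$$\tau\ln(1+e^{x/\tau})-x_+=\tau\ln(1+e^{-|x|/\tau})\in[0,\tau\ln2].$$

Thus, $0\le\tilde\varphi(u;\tau)-\varphi(u)\le\frac12(\sigma_1-\sigma_0)p\tau\ln2$. Add the estimate of Lemma 2.3 and use Lemma 2.2. ∎

*Remark 2.4.* None of the three coefficients in (2.3) can be reduced. If $g(u)=0$ and $G(u)=0$, then $\tilde\varphi-\varphi$ equals the first term, and $\tilde\psi-\psi$ is at least as large as each of the other two. Letting two of the three parameters tend to zero proves the claim.

The second term improves the term $2\Delta\sqrt{2\nu}$ of [9, eq. (2.12)]. The factor $\sigma_1-\sigma_0$ is absent from [9, eq. (2.7)]. It is needed if $\sigma_1-\sigma_0>1$, but does not affect convergence.

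## 3. Existence of Optimal Solutions

A pointwise supremum $F=\sup_\alpha F_\alpha$ of weakly lower semicontinuous functions is weakly lower semicontinuous. Indeed, $u_k\rightharpoonup u$ implies $F_\alpha(u)\le\liminf_kF_\alpha(u_k)\le\liminf_kF(u_k)$ for each $\alpha$. We combine this fact with the direct method in the following form.

**Lemma 3.1.** *Let $F:U_{\rm ad}\to\mathbb R\cup\{\infty\}$ be weakly lower semicontinuous. Then every weak limit point of a minimizing sequence minimizes $F$. If $\{F\le c\}$ is nonempty and bounded for some $c\in\mathbb R$, then $F$ has a minimizer.*

*Proof.* Such a limit point $u^*$ lies in the closed convex set $U_{\rm ad}$, and $F(u^*)\le\inf F$. A nonempty level set contains a minimizing sequence. If the level set is bounded, this sequence has a weak limit point. ∎

### 3.1. Solutions of the DROP

**Assumption 3.2.** The function $\widehat J:U_{\rm ad}\times\mathbb R^p\to\mathbb R$ is bounded below, weakly lower semicontinuous in $u$, and continuous in $\xi$.

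This follows by composition from [9, Assumptions 3.1 and 3.2]. There, $S$ is weakly-weakly continuous in $u$ and continuous in $\xi$, while $J$ is continuous, bounded below, and weakly lower semicontinuous in the state and control.

The next result is [9, Thm. 3.6] without its uniform integrability hypothesis.

**Theorem 3.3.** *If Assumption 3.2 holds and $\{u\in U_{\rm ad}:f(u)\le c\}$ is nonempty and bounded for some $c\in\mathbb R$, then (1.1) has an optimal solution.*

*Proof.* By Fatou's lemma, each function $u\mapsto\mathbb E_P[\widehat J(u,\xi)]\in\mathbb R\cup\{\infty\}$ is weakly lower semicontinuous. So is their supremum $f$, and Lemma 3.1 applies. ∎

### 3.2. Worst-Case Distributions

A measurable function $h:\mathbb R^p\to\mathbb R$ is *uniformly integrable* if

$$\delta(r)=\sup_{P\in\mathcal P}\mathbb E_P\big[|h(\xi)|1_{|h(\xi)|\ge r}\big]\to0\quad\text{as }r\to\infty.$$

**Theorem 3.4.** *If $h$ is continuous and uniformly integrable, then $\sup_{P\in\mathcal P}\mathbb E_P[h(\xi)]$ is finite and attained.*

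Taking $h=\widehat J(u,\cdot)$ gives [9, Thm. 3.9], whose hypotheses include both properties. We deduce Theorem 3.4 from Lemma 3.6, which uses the following textbook fact.

*Fact 3.5.* Let $(\Lambda_k)$ be nonnegative Borel measures on $\mathbb R^p$ with bounded total masses. Then there is a finite nonnegative Borel measure $\Lambda$ such that, along a subsequence, $\int\theta\,d\Lambda_k\to\int\theta\,d\Lambda$ for all continuous $\theta$ vanishing at infinity. This is the Banach–Alaoglu theorem combined with the Riesz representation theorem for the separable space $C_0(\mathbb R^p)$ [2, Thms. 5.18 and 7.17].

**Lemma 3.6.** *Every sequence $(P_k)\subset\mathcal P$ has a subsequence along which $\mathbb E_{P_k}[\theta]\to\mathbb E_{P^*}[\theta]$ for some $P^*\in\mathcal P$ and all bounded continuous $\theta$.*

*Proof.* Define

$$w(\xi)=\int_{\mathbb R^p}e^{z^T\xi-\sigma_1\|z\|_2^2}\,dz=(\pi/\sigma_1)^{p/2}e^{\|\xi\|_2^2/(4\sigma_1)}.$$

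Tonelli's theorem and (1.2) give

$$\sup_{P\in\mathcal P}\mathbb E_P[w]\le\int_{\mathbb R^p}e^{\Delta\|z\|_2-\sigma_1\|z\|_2^2/2}\,dz<\infty.$$

Apply Fact 3.5 to $d\Lambda_k=w\,dP_k$, and put $dP^*=w^{-1}d\Lambda$. Along the subsequence,

$$\int\theta\,dP_k=\int(\theta/w)\,d\Lambda_k\to\int(\theta/w)\,d\Lambda=\int\theta\,dP^*$$

whenever $\theta$ is continuous and $\theta/w$ vanishes at infinity. This covers all bounded continuous functions, and $\theta=1$ shows that $P^*$ is a probability measure. It also covers $\xi_i$, $\xi_i\xi_j$, and $e^{d^T\xi}$. Hence, the means, covariances, and moment generating functions converge, and the inequalities (1.2) pass to $P^*$. ∎

*Proof of Theorem 3.4.* The supremum is finite, since $\mathbb E_P[|h|]\le r+\delta(r)$ and $\mathcal P\ne\emptyset$. Apply Lemma 3.6 to a maximizing sequence and pass to the subsequence. The truncation $h_r=\max\{-r,\min\{h,r\}\}$ is bounded and continuous, and $\mathbb E_P[|h-h_r|]\le\delta(r)$ for all $P\in\mathcal P$, including $P^*$. Therefore,

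$$\limsup_{k\to\infty}\big|\mathbb E_{P_k}[h]-\mathbb E_{P^*}[h]\big|\le2\delta(r).$$

Letting $r\to\infty$ shows that $P^*$ is a maximizer. ∎

### 3.3. Solutions of the Approximated and Smoothed DROPs

**Assumption 3.7.**

1. For each $u\in U_{\rm ad}$, the function $\widehat J(u,\cdot)$ is defined and twice continuously differentiable near $\bar\mu$.
2. On $U_{\rm ad}$, the function $\widehat J(\cdot,\bar\mu)$ is weakly lower semicontinuous, and $\nabla_\xi\widehat J(\cdot,\bar\mu)$ and $\nabla_{\xi\xi}\widehat J(\cdot,\bar\mu)$ are weakly continuous.

These conditions are implied by [9, Assumption 3.12]. Its first two items require a unique state, twice continuously differentiable data, and a boundedly invertible linearized state equation. They yield our first item by the implicit function theorem. Its third item is our second. The next theorem thus contains [9, Thm. 3.13].

**Theorem 3.8.** *Let Assumption 3.7 hold, and let $U_{\rm ad}$ be bounded or $\Psi$ be coercive. Then, for every $t\in(0,\infty)^3$, the functions $\Psi$ and $\widetilde\Psi(\cdot\,;t)$ are weakly lower semicontinuous on $U_{\rm ad}$, and (1.3) and (2.2) have optimal solutions.*

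*Proof.* The mappings $g$ and $G$ are weakly continuous. So are $E(\cdot\,;\eta)$ and $\tilde\varphi(\cdot\,;\tau)$, because

$$\sum_ie^{\lambda_i/\eta}=\operatorname{tr}e^{G(u)/\eta},\qquad\prod_i(1+e^{\lambda_i/\tau})=\det(I+e^{G(u)/\tau}).$$

By (2.4) and (2.1), each of $\Psi$ and $\widetilde\Psi(\cdot\,;t)$ is a supremum of functions of the form $\widehat J(\cdot,\bar\mu)$ plus a weakly continuous function. The index sets, $\mathcal P$ and a ball, do not depend on $u$. Hence, both functions are weakly lower semicontinuous.

They are real-valued, and their level sets in $U_{\rm ad}$ are bounded by hypothesis and by $\Psi\le\widetilde\Psi(\cdot\,;t)$. Lemma 3.1 gives the minimizers. ∎

## 4. Convergence of the Homotopy Method

The case $\varepsilon_k=0$ of the following theorem contains [9, Thm. 4.1]. Like that result, it concerns global minimization of (2.2) and makes no claim about arbitrary stationary points.

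**Theorem 4.1.** *Let Assumption 3.7 hold, and let $U_{\rm ad}$ be bounded or $\Psi$ be coercive. Let $t^k\in(0,\infty)^3$ and $\varepsilon_k\ge0$ tend to zero, and let $u_k\in U_{\rm ad}$ satisfy*

$$\widetilde\Psi(u_k;t^k)\le\min_{u\in U_{\rm ad}}\widetilde\Psi(u;t^k)+\varepsilon_k.$$

*Then*

$$0\le\Psi(u_k)-\min_{u\in U_{\rm ad}}\Psi(u)\le\gamma(t^k)+\varepsilon_k. \tag{4.1}$$

*The sequence $(u_k)$ is bounded, and all of its weak limit points solve (1.3).*

*Proof.* Let $u^*$ solve (1.3); it exists by Theorem 3.8. Proposition 2.1 gives

$$\Psi(u_k)\le\widetilde\Psi(u_k;t^k)\le\widetilde\Psi(u^*;t^k)+\varepsilon_k\le\Psi(u^*)+\gamma(t^k)+\varepsilon_k,$$

which proves (4.1). Since $\gamma(t^k)+\varepsilon_k\to0$, the sequence $(u_k)$ is minimizing for $\Psi$. It lies in a level set of $\Psi$ and is therefore bounded. As $\Psi$ is weakly lower semicontinuous, Lemma 3.1 shows that its weak limit points are optimal. ∎

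## 5. Conclusions

Under the hypotheses of Theorem 4.1, convergence of the smoothed minimizers follows from diagonalizing one symmetric matrix, the coordinate change in (2.5), and the direct method. Neither duality for TRPs nor differentiability of the smoothing functions is needed. Differentiability, which matters for computing the iterates, is treated in [8, 9].
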